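# THE PRICE OF NATURAL CONTEXT: HOW SAME-CLASS NEIGHBOURS MAKE SPECTRAL LEARNING EXPONENTIALLY EXPENSIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what a per-pixel encoder learns when it is trained through a contextual head on neighbourhoods with no planted shortcut: all $n$ pixels of a patch are independent draws from one tissue type. With $N$ patches per type, the answer depends on $r=(\log N)/n$. For ReLU heads of any depth and width, and uniformly over Lipschitz encoders, margin maximization converges to the problem of separating average features over Kullback–Leibler balls of radius $r$. With one type per class, a linear encoder keeps exactly one explicit direction. For Gaussian spectra this direction follows the ridge path from the mean difference to Fisher's discriminant, which it reaches only at the Chernoff information. The single-pixel accuracy guaranteed over Gaussian tasks is exactly $\Phi(\sqrt{2r})$. With polynomially many patches, the patch classifier can therefore be almost perfect while no probe of its encoder does much better than chance, even though one raw pixel almost determines the label. An exponential barrier persists at every weight decay and, for heads with two hidden layers, under every differentiable convex calibrated loss. Masking the neighbours in half of the training patches lowers the Gaussian sample requirement to nearly linear in $n$.

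## 1 INTRODUCTION

Infrared tissue classifiers encode each pixel's spectrum and then read the encoded neighbourhood. They tolerate severe spectral compression (Müller et al., 2023; O'Leary et al., 2026), which leaves open how much chemistry their encoders hold. Anonymous (2026) show that a constructed contextual cue can suppress spectral learning, and prove this in a noiseless two-site model. In natural $3\times3$ neighbourhoods they find reliance on context but no encoder deficit. They leave that contrast unexplained, and training on larger natural neighbourhoods untested.

Two of their observations suggest a model for the natural case. No labelled neighbour in their sample disagrees with its centre. And replacing the true neighbours by unrelated spectra of the same class does not hurt the classifier: macro-F1 rises from 0.732 to 0.847. We therefore take neighbours to be further draws from the centre's own distribution. No cue is spurious, and the pixel log-likelihood ratio is the ideal encoder for both the pixel and the patch. We prove that suppression occurs anyway, and we compute how much.

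**Contributions.**

- **An exact law for the encoder.** Training on $e^{rn}$ patches is asymptotically a robust single-site problem of radius $r$. This holds for general pixel distributions, deep heads and nonlinear encoders (Theorem 1).
- **A sharp exponential threshold.** Every encoder that keeps a margin approaches the best single-pixel accuracy as $r$ rises to the Chernoff information. For generic Gaussian spectra no smaller exponent suffices. The worst case at each $r$ is $\Phi(\sqrt{2r})$ (Corollary 2).
- **Which remedies work.** At finite $n$, the collapse survives changes of loss, of module-wise weight decay and of bottleneck width, and a gradient flow with a fast head approaches it (Theorem 3). Masking removes it (Proposition 4).

**Related work.** Existing accounts of shortcut learning set two different features in competition (Pezeshki et al., 2021; Puli et al., 2023; Hermann et al., 2024; LaBonte & Muthukumar, 2026). Head retraining often recovers the losing feature (Kirichenko et al., 2023), and Ye et al. (2023) give conditions under which it does not. In our setting the context only repeats the centre's evidence.

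The closest analysis of averaging is by Baranwal et al. (2021). They show that a linear classifier trained after graph convolution lies near the mean difference. Their noise is isotropic, so that direction is optimal, and their sample size is polynomial. Hall et al. (2005) describe the related geometry of small samples in high dimension. Low-rank weights in norm-minimizing networks are known in several forms (Ergen & Pilanci, 2021; Timor et al., 2023; Frei et al., 2023; Parkinson et al., 2023). Our concern is which direction survives and how it depends on $N$ and $n$.

We borrow three ideas. A maximum margin is half the distance between convex hulls (Bennett & Bredensteiner, 2000). Exponentially many random points fill a level set of a rate function (Dyer et al., 1992). Large deviations lead to robust optimization over divergence balls (Van Parys et al., 2021). The ellipsoids of Corollary 2 resemble those of Lanckriet et al. (2002).

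## 2 Model, data, and what counts as suppression

**Natural patches.** There are finitely many tissue types $h$. A type may be a class, or a class within one patient. Each has a label $y_h\in\{\pm1\}$, and both labels occur. Each has a pixel law $P_h$ on $\mathbb R^S$ with a density and with $\mathbb E e^{a|x|^2}<\infty$ for some $a>0$.

A patch of type $h$ is a matrix $X=(x_1,\dots,x_n)$ with independent columns of law $P_h$. The centre is $x_1$. The training set $(X_i,y_i)$ contains $N$ independent patches of each type. *Two types* means one type per label, with laws $P_\pm$.

**Serial model.** An encoder $f:\mathbb R^S\to\mathbb R^K$ acts on each column, and
$$F(X)=g\big(B\operatorname{vec}f(X)\big),\qquad g(t)=W_D\big[\cdots[W_3[t+c_2]_++c_3]_+\cdots\big]_++c_D .$$
The matrix $B=W_2$ is dense, so the head is not told to average. The depth $D\ge3$, the hidden widths and the pixel laws are arbitrary, and fixed as $n$ grows. Biases are not penalized.

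The head $\phi=(B,g)$ has *cost* $\|\phi\|=\prod_{l\ge2}\|W_l\|_F$. With a linear encoder $f(x)=Wx$, $W=W_1$, the *total cost* is $\|W\|_F\|\phi\|$. We use three elementary facts.

1. The map $g$ is Lipschitz with constant $\prod_{l\ge3}\|W_l\|_F$.
2. On any finite set, $U\mapsto\langle A,U\rangle+c$ is computed by a head of cost $\|A\|_F$. Use one unit per layer and large biases.
3. At total cost $R>0$, a penalty $\sum_l\lambda_l\|W_l\|_F^2$ is at least $D(R^2\prod_l\lambda_l)^{1/D}$. Rescaling the layers attains this value without changing $F$.

**Training rule.** A *maximum-margin* network maximizes $\min_iy_iF(X_i)$ at total cost at most one. This is the usual idealization of vanishing weight decay (Wei et al., 2019). By fact 3, it does not depend on how the modules are weighted. Section 4 treats positive weight decay.

**Accessibility.** For two equally likely types, $\operatorname{Acc}(f)$ is the best accuracy of any measurable prediction of $y$ from $f(x_1)$. Let $\operatorname{Acc}^*$ be its value for the raw spectrum. Suppression means $\operatorname{Acc}(f)<\operatorname{Acc}^*$. The quantity $\operatorname{Acc}(f)$ bounds every probe, and every retrained head evaluated with uninformative context.

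## 3 Main result: the encoder at a given sample exponent

Let $\mathcal B_h(r)=\{Q:\mathrm{KL}(Q\|P_h)\le r\}$. For an encoder $f$, define
$$\widehat\Gamma_n(f)=\frac1{\sqrt n}\sup_{\|\phi\|\le1}\min_iy_iF(X_i),\qquad
\Gamma_r(f)=\sup_{\|\phi\|\le1}\min_h\inf_{Q\in\mathcal B_h(r)}y_h\,g(B\,\mathbb E_Qf).$$
The first quantity is the objective that training gives the encoder. In the second, $B$ has only $K$ columns, so the head reads a single site.

**Theorem 1 (The encoder at sample exponent $r$).** *Let $n,N\to\infty$ with $(\log N)/n\to r\in[0,\infty)$.*

**(a) Law.** *In probability, $\sup_f|\widehat\Gamma_n(f)-\Gamma_r(f)|\to0$, where the supremum is over all $K$ and all 1-Lipschitz $f:\mathbb R^S\to\mathbb R^K$. For two types,*
$$\Gamma_r(f)=\tfrac12\inf_{Q_\pm\in\mathcal B_\pm(r)}|\mathbb E_{Q_+}f-\mathbb E_{Q_-}f|.$$

**(b) Collapse.** *For two types, suppose the compact convex sets $\mathcal K_\pm(r)=\{\mathbb E_Qx:Q\in\mathcal B_\pm(r)\}$ are disjoint. Let $v_r$ be the unit vector along the shortest segment from $\mathcal K_-(r)$ to $\mathcal K_+(r)$. With probability tending to one, every maximum-margin network with a linear encoder has $\operatorname{rank}W=1$. Its row space converges in probability to $\mathbb Rv_r$.*

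**(c) Threshold.** *For two distinct, mutually absolutely continuous types, let*
$$I_*=-\log\min_{0\le s\le1}\int (dP_+)^s(dP_-)^{1-s}$$
*be the Chernoff information. A 1-Lipschitz encoder with $\Gamma_r(f)>0$ exists if and only if $r<I_*$. Every such encoder satisfies*
$$\operatorname{Acc}(f)\ge\operatorname{Acc}^*-C\sqrt{I_*-r},$$
*where $C$ depends only on $P_\pm$.*

*Proof sketch.* A patch resembling a sample from $Q$ has probability about $e^{-n\mathrm{KL}(Q\|P_h)}$. The training set therefore displays the laws in $\mathcal B_h(r)$ and no others. Each law in the interior is displayed many times, with nearly orthogonal pixel fluctuations. A head of bounded cost cannot respond to all these fluctuations, so it does no better than an averaging head. For (b), we locate the support vectors and build an exact dual certificate valid for all heads. For (c), separating the balls forces the encoded laws to keep Chernoff information above $r$. Appendix A has the proofs.

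**Corollary 2 (Gaussian spectra).** *Let $P_\pm=\mathcal N(\pm\mu,\Sigma)$ and $0\le r<I_*=\frac12\mu^\top\Sigma^{-1}\mu$. Then $v_0\propto\mu$, and for $r>0$,*
$$v_r\propto(\Sigma+\nu I)^{-1}\mu,\qquad\text{where }\nu>0\text{ solves }\ \mu^\top\Sigma(\Sigma+\nu I)^{-2}\mu=2r .$$

**(a) Necessity.** *The accessibility of the maximum-margin linear encoder converges to $\Phi\big(v_r^\top\mu/\sqrt{v_r^\top\Sigma v_r}\big)$, where $\Phi$ is the standard normal CDF. This limit is strictly below $\operatorname{Acc}^*$ for every $r<I_*$, unless $\mu$ is an eigenvector of $\Sigma$.*

**(b) Worst case.** *The limit always exceeds $\Phi(\sqrt{2r})$. For every $r\ge0$ and $\delta>0$, some Gaussian task with $S=2$ has $\operatorname{Acc}^*>1-\delta$ and limit below $\Phi(\sqrt{2r})+\delta$.*

**(c) Deep encoders.** *Let the encoder be a ReLU network with first layer $W$, and include all its layers in the total cost. Every sequence of unit-cost networks whose margin is $1-o(1)$ times the optimum satisfies $\|W(I-v_rv_r^\top)\|_F/\|W\|_F\to0$ in probability.*

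**Reading the theorem.** The Bayes error of a patch is $e^{-n(I_*+o(1))}$ (Chernoff, 1952). Learning the pixel through its context thus takes, to exponential order, as many patches as it takes to see the ideal patch classifier make one mistake. Below that size, averaging removes the noise that the encoder would otherwise have to remove. Since the rank in Theorem 1(b) is exactly one, no retraining can recover the discarded directions.

As an illustration only, evaluate the asymptotic worst case at $N=10^4$. It is $0.92$ for a $3\times3$ window and $0.61$ for a $15\times15$ window. Finding no deficit in a small window therefore says little about a large one.

Whitening makes $\mu$ an eigenvector of $\Sigma$ and so repairs the case of Corollary 2. It is not a general remedy. Take two independent channels with laws $\mathcal N(y\beta,1)$ and $\mathcal N(0,\sigma_y^2)$, where $\beta>\sqrt{2r}$. Whitening only rescales the axes, and by symmetry $v_r$ is the first axis. The accessibility tends to $\Phi(\beta)$, whereas $\operatorname{Acc}^*\to1$ as $\sigma_+/\sigma_-\to\infty$.

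## 4 Finite neighbourhoods: losses, weight decay and a fast head

Take two types with different means, a linear encoder, and $v=v_0$, the direction of the mean difference. Consider
$$\frac1{2N}\sum_i\ell\big(y_iF(X_i)\big)+\sum_{l=1}^D\lambda_l\|W_l\|_F^2,\qquad\lambda_l>0.\tag{1}$$
Call $\ell$ *admissible* if it is convex, differentiable and bounded below, with $\ell'(0)<0$. This covers the logistic and squared losses, label smoothing, and Spectral Decoupling (Pezeshki et al., 2021).

We model a fast head by keeping it optimal for the current encoder, as in two-timescale analyses (Marion & Berthier, 2023). Let $V_R(W)$ be the least logistic training loss over heads of cost at most $R$. The encoder follows
$$\dot W=-\kappa(t)\nabla V_{R(t)}(W)-\lambda(t)W,\tag{2}$$
with arbitrary piecewise continuous schedules $\kappa,\lambda\ge0$ and $R>0$.

**Theorem 3 (Collapse at finite size).** *There are an absolute constant $\eta_0>0$ and a constant $C$ depending only on $P_\pm$ with the following property. Let $\delta\in(0,1)$ and suppose*
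$$\eta:=C\Big(\sqrt{\log(2N/\delta)/n}+1/N\Big)\le\eta_0 .$$
*With probability at least $1-\delta$, the following hold simultaneously for all depths, widths, penalties and schedules.*

**(a) Suppression.** *Let $\ell$ be admissible. Suppose that $\ell$ is non-increasing, or that the head has at least two hidden layers. Every minimizer of (1) has $W=0$ or row space $\mathbb Rw$, for a unit vector $w$ with $|w-v|\le2\eta$. The same holds for every maximum-margin network.*

**(b) Reliance.** *Every logistic minimizer with $W\ne0$, and every maximum-margin network, has test error at most $2e^{-n/C}$. When the neighbours come from the opposite class, its accuracy is at most $2e^{-n/C}$.*

**(c) Dynamics.** *The function $V_R$ is differentiable on the cone $|Wv|^2>\eta\|W\|_F^2$, and solutions of (2) starting in this cone stay there. For such a solution put*
$$\alpha=\frac{|W(0)v|}{\|W(0)\|_F},\qquad G(t)=e^{\int_0^t\lambda}\,\frac{\|W(t)\|_F}{\|W(0)\|_F}.$$
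*Then, with $\sigma_1\ge\sigma_2$ the top singular values,*
$$\frac{\|W(I-vv^\top)\|_F}{\|W\|_F}\le2\eta+\frac{G^{-2/5}}\alpha,\qquad\frac{\sigma_2(W)}{\sigma_1(W)}\le\frac{G^{-1/5}}{\alpha^2}.$$
*Every unit vector in $\operatorname{row}W(t)$ is within $2\eta\log(G/\alpha)$ of $\operatorname{row}W(0)+\mathbb Rv$.*

The hypothesis allows $N$ up to $e^{cn}$ for some $c>0$. A random encoder has $\alpha$ of order $S^{-1/2}$, so it starts in the cone when $\eta$ is small. Part (c) says that, until $G$ is enormous, training adds essentially only the mean difference to the initial features. Under constant positive decay, $G\to\infty$ unless the encoder vanishes, and then the initial features are erased too.

## 5 Masked context

The barrier comes from the training rule: the same architecture can learn the pixel from the same data. Masking neighbours is a known regularizer (Mishra et al., 2020), and here it gives an exponential saving.

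**Proposition 4.** *In the Gaussian model, with $n,N\ge2$, set all neighbours to zero in each training patch independently with probability $1/2$. Use the logistic loss and $\lambda_l\le1/N$. For a network within $1/N$ of the infimum of (1), both $\mathbb E[\operatorname{Acc}^*-\operatorname{Acc}(W)]$ and the expected excess error on full patches are at most*
$$C\,\big(n\log n\,\log^2N/N\big)^{1/4},$$
*where $C$ depends only on $\mu$, $\Sigma$, the depth and the widths.*

So $N=n\log^4n$ patches suffice with masking. Without it, maximum-margin training generically falls short at every exponent below $I_*$.

## 6 Limitations and conclusion

**Conclusion.** Context can suppress spectral learning without being spurious. A margin-maximizing encoder responds to the pixel distribution only out to divergence $(\log N)/n$, so doubling the number of pixels has the same effect as taking the square root of the sample size.

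**Recommendation.** Report $(\log N)/n$ next to probe results, and test accessibility at the window size actually used. If single-pixel information matters, include masked patches in training.

**Limitations.** Pixels are independent given the type, and $S$ is fixed. Theorem 3 uses independence only through Lemma A.2 and a sub-Gaussian tail bound, but the exact law uses it throughout. The exact law concerns maximum margins. For general weight decay we prove the barrier only up to a small positive exponent. The dynamical result assumes an optimal head, so it does not exclude a benefit from a slow head with early stopping. For nonlinear encoders the collapse is asymptotic and does not bound a noiseless probe. We report no experiments.

## A PROOFS OF THEOREM 1 AND COROLLARY 2

Write $\mathbf e=\mathbf 1/\sqrt n\in\mathbb R^n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ the nuclear norm. Wasserstein distances are denoted $\mathcal W_p$. "Whp" means with probability tending to one.

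### A.1 Which patches occur

The Donsker–Varadhan inequality gives $a\,\mathbb E_Q|x|^2\le r+\log\mathbb E_{P_h}e^{a|x|^2}$ on $\mathcal B_h(r)$. Chernoff's bound and a union bound give the analogous estimate for the patches. So for some constant $C_0$, whp,
$$\mathbb E_Q|x|^2\le C_0\ \text{ for all }h\text{ and }Q\in\mathcal B_h(r),\qquad\|X_i\|_F^2/n\le C_0\ \text{ for all }i.\tag{3}$$

Let $\mathcal U$ be the set of real 1-Lipschitz functions vanishing at $0$. By Arzelà–Ascoli, $\mathcal U$ is totally bounded in the norm $\sup_x|u(x)|/(1+|x|^2)$. With (3) and Kantorovich duality, this shows that each $\mathcal B_h(r)$ is totally bounded in $\mathcal W_1$.

**Lemma A.1.** *Fix $s>0$, an integer $k\ge2$ and a type $h$.*

*(i) Whp, for every training patch of type $h$ and every 1-Lipschitz $f$, the average $\bar f=\frac1n\sum_pf(x_p)$ is within $s$ of $\{\mathbb E_Qf:Q\in\mathcal B_h(r)\}$.*

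*(ii) Fix $Q$ with $\mathrm{KL}(Q\|P_h)<r$, or $Q=P_h$. Whp there are $k$ training patches of type $h$ such that, for any two of them, the empirical law of the pairs $(x_{ip},x_{jp})_{p\le n}$ is within $s$ of $Q\otimes Q$ in $\mathcal W_2$.*

*Proof.* (i) Fix $u\in\mathcal U$. All exponential moments of $u(x)$ are finite, so its Cramér rate function is $\min\{\mathrm{KL}(Q\|P_h):\mathbb E_Qu=t\}$ (Dembo & Zeitouni, 1998). This exceeds $r$ at $t=\sup_{\mathcal B_h(r)}\mathbb E_Qu+s/2$. By Chernoff's bound and a union bound, whp no patch has $\bar u\ge t$.

A finite net of $\mathcal U$ and (3) then give $\bar u\le\sup_{\mathcal B_h(r)}\mathbb E_Qu+s$ for all $u\in\mathcal U$ at once. Apply this to $u=z^\top(f-f(0))$ for all unit vectors $z$. The set $\{\mathbb E_Qf\}$ is convex, so (i) follows.

(ii) For $k$ independent patches of law $Q^{\otimes n}$, the claim is the law of large numbers in $\mathcal W_2$. This settles $Q=P_h$.

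Otherwise choose $r'$ with $\mathrm{KL}(Q\|P_h)<r'<r$, and let $L=dQ^{\otimes n}/dP_h^{\otimes n}$. Accept each training patch independently with probability $e^{-nr'}L\,\mathbb 1\{L\le e^{nr'}\}$. Under $Q^{\otimes n}$, the event $\{L\le e^{nr'}\}$ has probability $1-o(1)$. Hence a patch is accepted with probability $e^{-nr'}(1-o(1))$, and whp at least $k$ are accepted. The first $k$ accepted patches are independent, with law $Q^{\otimes n}$ conditioned on that event. This law is within $o(1)$ of $Q^{\otimes n}$ in total variation. □

### A.2 Proof of Theorem 1(a)

*Lower bound.* Given a single-site head $(B_0,g_0)$ of cost at most one, put $B\operatorname{vec}U=B_0U\mathbf e$ and $g(t)=\sqrt n\,g_0(t/\sqrt n)$. The network $g$ differs from $g_0$ only in its biases, and $\|B\|_F=\|B_0\|_F$. So this patch head has the same cost. It computes $\sqrt n\,g_0(B_0\bar f)$. Since $z\mapsto g_0(B_0z)$ is 1-Lipschitz, Lemma A.1(i) gives $\widehat\Gamma_n(f)\ge\Gamma_r(f)-s$ for all $f$, whp.

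*Upper bound.* In each $\mathcal B_h(r)$, choose a finite $s$-net for $\mathcal W_1$ whose members satisfy the hypothesis of Lemma A.1(ii). For $r>0$ this is done by mixing the members of a finer net with a little of $P_h$.

Given a patch head of cost at most one, put $B_0z=B\operatorname{vec}(z\mathbf e^\top)$ and $g_0(t)=g(\sqrt n\,t)/\sqrt n$. This single-site head has cost at most one. For $Q$ in the net, take its $k$ patches and set $U_i=(f(X_i)-\mathbb E_Qf\,\mathbf 1^\top)/\sqrt n$. Then
$$F(X_i)/\sqrt n=g_0\big(B_0\mathbb E_Qf+B\operatorname{vec}U_i\big).$$

The function $\tilde f=f-\mathbb E_Qf$ is 1-Lipschitz, with $|\tilde f(x)|\le|x|+\sqrt{C_0}$. So $\|U_i\|_F^2\le4C_0$ by (3). For $i\ne j$, the product $\langle U_i,U_j\rangle$ is the empirical mean of $\langle\tilde f(x),\tilde f(x')\rangle$, whose mean under $Q\otimes Q$ is zero. Coupling the two laws and applying Cauchy–Schwarz bounds $|\langle U_i,U_j\rangle|$ by $4\sqrt{C_0}$ times their $\mathcal W_2$ distance. Whp this is at most $1/k$, for all $f$.

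The Gram matrix of the $U_i$ therefore has norm at most $4C_0+1$, and
$$\sum_{i\le k}|B\operatorname{vec}U_i|^2\le(4C_0+1)\|B\|_F^2 .$$
For one of the $k$ patches it follows that
$$y_iF(X_i)/\sqrt n\le y_h\,g_0(B_0\mathbb E_Qf)+\sqrt{(4C_0+1)/k}.$$
Minimizing over the nets gives $\widehat\Gamma_n(f)\le\Gamma_r(f)+s+\sqrt{(4C_0+1)/k}$ for all $f$, whp. Both $s$ and $k$ are arbitrary.

For two types, a 1-Lipschitz function separates two convex sets with margin at most half their distance, and an affine function attains this margin. That gives the stated formula. □

### A.3 An exact certificate

From now on there are two types. Given a unit vector $v$, a point $m_0$ and $\gamma>0$, put
$$Z_i=\frac{y_i(X_i-m_0\mathbf 1^\top)}{\gamma\sqrt n}.$$

**Lemma A.2.** *Suppose the pixels of class $y$ are independent, with a sub-Gaussian density of mean $m_0+y\gamma v$. There are constants $0<a_0\le a_1$ and $c,C>0$, depending only on these two laws, such that for $\varepsilon\le1$ each of*
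$$\|Z_iZ_j^\top-vv^\top\|\le\varepsilon\quad(i\ne j),\qquad a_0I\preceq Z_iZ_i^\top-vv^\top\preceq a_1I,\tag{4}$$
*and $|Z_i\mathbf e-v|\le\varepsilon$ fails with probability at most $Ce^{-c\varepsilon^2n}$.*

*Proof.* Each entry is an average of $n$ independent sub-exponential variables. The means of $Z_iZ_j^\top$, $Z_iZ_i^\top$ and $Z_i\mathbf e$ are $vv^\top$, $vv^\top+\mathrm{Cov}_{y_i}(x)/\gamma^2$ and $v$. The covariances are positive definite because the laws have densities. Apply Bernstein's inequality entrywise. □

Call a set $J$ of training indices *$\eta$-regular* if (4) holds on $J$ and $J$ contains at least $k$ indices of each class, for some $\varepsilon,k$ with
$$\varepsilon+\frac{a_1}{a_0}\Big(2\varepsilon+\frac{a_1}{2k}\Big)\le\eta .$$
A *weight* is a probability vector $\pi$ with mass $1/2$ on each class. Put $T=\sum_i\pi_iZ_i$ and $M=TT^\top$. In the next two lemmas, $\pi$ is a weight supported on an $\eta$-regular set $J$. By (4), for all $i,j\in J$, including $i=j$,
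$$\langle WZ_i,WZ_j\rangle\ge|Wv|^2-\eta\|W\|_F^2.\tag{5}$$

**Lemma A.3 (No patch dominates).** *Let $W\ne0$ and $s_i=\langle WZ_i,WT\rangle$. Suppose that $\pi_i>\pi_j$ implies $s_i\le s_j$ whenever $i,j\in J$ are in the same class. Then $\|Z_iT^\top-vv^\top\|\le\eta$ for all $i\in J$, and $\|M-vv^\top\|\le\eta$.*

*Proof.* Normalize $\|W\|_F=1$. By (4),
$$a_0\pi_i-\varepsilon\le s_i-|Wv|^2\le a_1\pi_i+\varepsilon .$$
Let $i$ have the largest weight. Let $j$ have the smallest weight among the indices of $J$ in the same class, so that $\pi_j\le1/(2k)$. Either $\pi_i=\pi_j$ or $s_i\le s_j$. In both cases $a_0\pi_i\le2\varepsilon+a_1/(2k)$. Thus $\varepsilon+a_1\max_i\pi_i\le\eta$, and both claims follow from (4). □

**Lemma A.4 (A bound for all heads).** *For every network with a linear encoder, there is $\omega\in[0,1]$ such that*
$$\sum_i\pi_iy_iF(X_i)\le\gamma\sqrt n\,\|\phi\|\Big[\|WT\|_F^2-\omega\big(|Wv|^2-\eta\|W\|_F^2\big)\Big]^{1/2}.\tag{6}$$
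*If $\omega=0$ and the two sides are equal and positive, then $F$ depends on $X$ only through $\langle WT,WX\rangle$.*

*Proof.* Let $t_i=B\operatorname{vec}(WX_i)$ and $\Lambda=\prod_{l\ge3}\|W_l\|_F$. For $i$ in the positive class and $j$ in the negative class, write
$$g(t_i)-g(t_j)=\Lambda\langle d_{ij},t_i-t_j\rangle,\qquad|d_{ij}|\le1 .$$
Put $d_i=\sum_j2\pi_jd_{ij}$ and $d_j=\sum_i2\pi_id_{ij}$. These vectors lie in the unit ball, and $\sum_i\pi_iy_id_i=0$ when the sum runs over both classes. Summing the identities with coefficients $2\pi_i\pi_j$ gives
$$\sum_i\pi_iy_iF(X_i)=\Lambda\sum_i\pi_iy_i\langle d_i,t_i\rangle=\Lambda\gamma\sqrt n\,\Big\langle B,\sum_i\pi_id_i\operatorname{vec}(WZ_i)^\top\Big\rangle .$$
The squared Frobenius norm of the last sum is
$$\|WT\|_F^2-\sum_{i,j}\pi_i\pi_j\big(1-\langle d_i,d_j\rangle\big)\langle WZ_i,WZ_j\rangle .$$
The coefficients $\pi_i\pi_j(1-\langle d_i,d_j\rangle)$ are nonnegative and add up to $\omega=1-|\sum_i\pi_id_i|^2$. Now (5) and Cauchy–Schwarz give (6).

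If $\omega=0$, all $d_i$ on the support of $\pi$ equal one unit vector $d$. Equality in Cauchy–Schwarz then forces $B\propto d\operatorname{vec}(WT)^\top$. □

Let $\Psi(q)$ be either $-\min_iq_i$, or the average of $\ell(q_i)$ for an admissible non-increasing $\ell$. For $R>0$, consider the convex problem
$$\text{minimize }\Psi(q),\qquad q_i=\gamma\sqrt n\,\langle A,Z_i\rangle+y_ic,\qquad\|A\|_*\le R,\quad c\in\mathbb R.\tag{7}$$
It is coercive in $c$, so it has a solution. The optimality conditions give a subgradient $-\theta\pi$ of $\Psi$ at the solution, with $\theta\ge0$. When $\theta>0$, the vector $\pi$ is a weight and $\langle A,T\rangle=R\|T\|$. For the maximum margin, $\theta=1$ and $\pi$ is supported on the smallest margins. For either kind of $\Psi$, $\pi_i>\pi_j$ implies $q_i\le q_j$.

**Lemma A.5 (Exact collapse).** *Suppose $\theta>0$ and $\pi$ is supported on an $\eta$-regular set, with $\eta\le1/4$. Then $A=Rwb^\top$, where $w$ is a unit vector, $|w-v|\le2\eta$ and $b=T^\top w/\|T\|$. No network of total cost at most $R$ has a smaller value of $\Psi$. Every such network with the same value has $\operatorname{row}W=\mathbb Rw$ and is a function of $w^\top Xb$.*

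*Proof.* By (4), $v^\top Mv\ge1-\eta$, so $T\ne0$. Equality in $\langle A,T\rangle\le R\|T\|$ means that $A=R\,\Omega T/\|T\|$, where $\Omega\succeq0$ has trace one and is supported on the top eigenspace of $M$. Within a class, $q_i$ is thus an increasing affine function of $\langle\Omega^{1/2}Z_i,\Omega^{1/2}T\rangle$.

Lemma A.3 with $W=\Omega^{1/2}$ gives $\|M-vv^\top\|\le\eta$. So the top eigenvalue of $M$ is at least $1-\eta$, and the others are at most $\eta$. The top unit eigenvector $w$ satisfies $|(I-vv^\top)w|\le\eta/(1-\eta)$, so $|w-v|\le2\eta$ for a suitable sign. Hence $\Omega=ww^\top$.

Take a network of total cost at most $R$ whose value of $\Psi$ is at most the optimum of (7). The subgradient inequality gives
$$\sum_i\pi_iy_iF(X_i)\ge\sum_i\pi_iq_i=\gamma\sqrt n\,R\,\|T\|>0 .$$
In particular $W\ne0$, and we may rescale so that $\|W\|_F=1$ and $\|\phi\|\le R$. Since $\|WT\|_F^2\le|Wv|^2+\eta$, the bracket in (6) is at most
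$$(1-\omega)\|WT\|_F^2+2\eta\omega\le\|T\|^2 .$$
So every inequality above is an equality. As $2\eta<\|T\|^2$, this forces $\omega=0$ and $\|WT\|_F=\|T\|$. Every row of $W$ is therefore a multiple of $w$. The last clause of Lemma A.4 finishes the proof. □

By fact 2, the solution $Rwb^\top$ is computed on the training set by a network of total cost $R$.

### A.4 Proof of Theorem 1(b)

Let $m_\pm$ be the endpoints of the shortest segment. Define $Z_i$ using $v=v_r$, $m_0=(m_++m_-)/2$ and $\gamma=|m_+-m_-|/2$.

If $r=0$, Lemma A.2 and a union bound show that, for any fixed $\eta>0$, the whole training set is $\eta$-regular whp. Lemma A.5 then applies. Now assume $r>0$.

*Step 1: the endpoints are means of tilted laws.* Let $dQ_y\propto e^{-tyv^\top x}dP_y$. Its divergence from $P_y$ is continuous in $t$ and vanishes at $t=0$. It tends to infinity with $t$, because $v^\top x$ has no atoms and so the tilt concentrates on sets of arbitrarily small $P_y$-measure. Choose $t>0$ so that the divergence is $r$. For any $Q\in\mathcal B_y(r)$,
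$$0\le\mathrm{KL}(Q\|Q_y)=\mathrm{KL}(Q\|P_y)-r+tyv^\top(\mathbb E_Qx-\mathbb E_{Q_y}x).$$
Thus $Q_y$ is the unique minimizer of $yv^\top\mathbb E_Qx$ over the ball. The endpoint $m_y$ also minimizes $yv^\top m$ over $\mathcal K_y(r)$, so $\mathbb E_{Q_y}x=m_y$.

Put $\zeta_i=v^\top Z_i\mathbf e$ and $\tau_y=t\gamma$. For a patch of class $y$,
$$\frac{dP_y^{\otimes n}}{dQ_y^{\otimes n}}(X_i)=\exp\big(-nr+n\tau_y(\zeta_i-1)\big).\tag{8}$$

*Step 2: the extreme patches are regular.* Let $J(s)=\{i:\zeta_i\le1+s\}$ for $s>0$. By (8) and a union bound, whp $\min_i\zeta_i\ge1-s$. Lemma A.1(ii), applied to a slightly weaker tilt, shows that whp $J(s)$ contains at least $k$ indices of each class, for any fixed $k$.

The laws $Q_\pm$ are sub-Gaussian with densities, so Lemma A.2 applies to them. Let $\tau=\max_y\tau_y$. By (8), the expected number of pairs in $J(s)$ that violate the first condition in (4) is at most
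$$(2N)^2e^{-2n(r-\tau s)}\,Ce^{-c\varepsilon^2n}.$$
The expected number of indices that violate the second is at most $2Ne^{-n(r-\tau s)}Ce^{-c\varepsilon^2n}$. Both bounds tend to zero if $2\tau s<c\varepsilon^2$. So for every $\eta>0$ and all sufficiently small $s$, the set $J(s)$ is $\eta$-regular whp.

*Step 3: the support vectors are extreme.* By scaling, take $R\gamma\sqrt n=1$ in the maximum-margin version of (7). Absorb the factor into $A$, so that $q_i=\langle A,Z_i\rangle+y_ic$ with $\|A\|_*\le1$. Let $q_{\min}$ be the optimal margin. The choice $(A,c)=(v\mathbf e^\top,0)$ shows that $q_{\min}\ge1-s$.

Let $T_0$ be the average of $Z_i$ over $k$ indices of each class in $J(s)$. Then $\|T_0T_0^\top-vv^\top\|\le\eta$ and $v^\top T_0\mathbf e\ge1-s$. Hence
$$\|T_0-v\mathbf e^\top\|_F^2\le S\eta+2s .$$
Since $\eta$ and $s$ can be arbitrarily small, every solution satisfies, in probability,
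$$1-o(1)\le q_{\min}\le\langle A,T_0\rangle\le\langle A,v\mathbf e^\top\rangle+o(1)\le1+o(1).$$
As $\|A\|_F\le1$, we get $\|A-v\mathbf e^\top\|_F\to0$ and $q_{\min}\to1$.

By (3), $q_i=\zeta_i+y_ic+o(1)$ uniformly in $i$. In each class $\min\zeta_i\to1$, so $c\to0$. Every index with $q_i=q_{\min}$ therefore has $\zeta_i\le1+o(1)$.

Fix $s_0$ for which $J(s_0)$ is $\frac14$-regular whp. Whp $\pi$ is supported on $J(s_0)$, and Lemma A.5 gives $\operatorname{row}W=\mathbb Rw$ for every maximum-margin network. Finally, $wb^\top=A$ and $\|A-v\mathbf e^\top\|_F\to0$ give $\mathbb Rw\to\mathbb Rv$. □

### A.5 Proof of Theorem 1(c)

Let $p=\Pr(y=1\mid x)$ and $p_f=\mathbb E[p\mid f(x)]$. Let $P_\pm^f$ be the laws of $f(x)$. With $\psi_s(p)=p^s(1-p)^{1-s}$, put
$$H_f(s)=\int(dP_+^f)^s(dP_-^f)^{1-s}=2\,\mathbb E\,\psi_s(p_f),$$
and write $H$ for the same function with $f$ the identity. By mutual absolute continuity, both are continuous on $[0,1]$ and equal one at the endpoints.

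Suppose $\Gamma_r(f)>0$. Then $P_+^f\ne P_-^f$, so $H_f$ has an interior minimizer $s$. Let $\bar Q\propto(dP_+^f)^s(dP_-^f)^{1-s}$. The condition $H_f'(s)=0$ gives $\mathrm{KL}(\bar Q\|P_\pm^f)=-\log H_f(s)$.

The laws $dQ_\pm=(d\bar Q/dP_\pm^f)(f(x))\,dP_\pm$ have this same divergence from $P_\pm$, and $f$ has law $\bar Q$ under both. Since $\Gamma_r(f)>0$, the divergence must exceed $r$. With Jensen's inequality,
$$e^{-I_*}\le H(s)\le H_f(s)<e^{-r}.$$
In particular $r<I_*$. Next, $\psi_s''(p)=-s(1-s)p^{s-2}(1-p)^{-1-s}\le-4s(1-s)$, so
$$4s(1-s)\,\mathbb E(p-p_f)^2\le H_f(s)-H(s)\le I_*-r .$$
If $r\ge I_*/2$, then $H(s)\le e^{-I_*/2}$, which keeps $s$ in a fixed compact subset of $(0,1)$. The bound now follows from
$$\operatorname{Acc}^*-\operatorname{Acc}(f)=\mathbb E|p-\tfrac12|-\mathbb E|p_f-\tfrac12|\le\mathbb E|p-p_f|.$$
For $r<I_*/2$ it is trivial after enlarging $C$.

Conversely, let $r<I_*$ and let $s$ minimize $H$. The function $u=\log(dP_+/dP_-)$ satisfies
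$$\mathbb E_{P_+}e^{-(1-s)u}=\mathbb E_{P_-}e^{su}=e^{-I_*}.$$
Truncate $u$ and then approximate it by a bounded Lipschitz function, keeping both expectations below $e^{-r}$. By Donsker–Varadhan, the new $u$ has $\inf_{\mathcal B_+(r)}\mathbb E_Qu>0>\sup_{\mathcal B_-(r)}\mathbb E_Qu$. A positive multiple of $u$ is the required encoder. □

### A.6 Proof of Corollary 2

Among laws with mean $m$, the law $\mathcal N(m,\Sigma)$ is closest to $P_+$ in divergence. So
$$\mathcal K_+(r)=\{m:(m-\mu)^\top\Sigma^{-1}(m-\mu)\le2r\}=-\mathcal K_-(r).$$
The shortest segment joins $-m$ to $m$, where $m$ is the point of least norm in $\mathcal K_+(r)$. For $r>0$, a Lagrange multiplier gives $m=\nu(\Sigma+\nu I)^{-1}\mu$, and the active constraint is the stated equation.

(a) An encoder with row space $\mathbb Rw$ has accessibility $\Phi(|w^\top\mu|/\sqrt{w^\top\Sigma w})$. This is continuous in $w$, and equals $\operatorname{Acc}^*$ only for $w\propto\Sigma^{-1}\mu$. The vector $v_r$ has that direction only if $\mu$ is an eigenvector of $\Sigma$.

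(b) The minimum of $v_r^\top m'$ over $m'\in\mathcal K_+(r)$ is positive and equals $v_r^\top\mu-\sqrt{2r\,v_r^\top\Sigma v_r}$. This gives the lower bound.

For sharpness, take $\beta>\sqrt{2r}$, $\mu=(\rho,t)$ and $\Sigma=\operatorname{diag}(1,t^2/\beta^2)$, with $\rho,t>0$. Then $|m_1|\le\rho+\sqrt{2r}$ and $m_2\ge t(1-\sqrt{2r}/\beta)$. As $t\to\infty$,
$$\frac{m^\top\mu}{\sqrt{m^\top\Sigma m}}=\frac{\rho m_1+tm_2}{\sqrt{m_1^2+t^2m_2^2/\beta^2}}\longrightarrow\beta ,$$
while $\operatorname{Acc}^*\ge\Phi(\rho)$. Choose $\beta$ near $\sqrt{2r}$, then $\rho$ large, then $t$ large.

(c) Rescale the layers so that $\|W\|_F=1$, $f(x)=\chi(Wx)$ with $\chi$ 1-Lipschitz, and $\|\phi\|\le1$. Coupling the laws $\mathcal N(\pm m,\Sigma)$ by translation gives $\Gamma_r(f)\le|Wm|$.

A unit-cost ReLU encoder can compute $v_r^\top x$ plus a constant on all training pixels. So by Theorem 1(a), the optimal margin is at least $\sqrt n(|m|-o(1))$. Applying Theorem 1(a) to $f$ gives $|Wm|\ge|m|-o(1)$, that is, $|Wv_r|\to1$. □

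## B PROOF OF THEOREM 3

Define $Z_i$ from the two class means. Apply Lemma A.2 and a union bound, with $k=N$ and $\varepsilon$ a large multiple of $\sqrt{\log(2N/\delta)/n}$. With probability at least $1-\delta$, the whole training set is $\eta$-regular and $|Z_i\mathbf e-v|\le\eta$ for all $i$. We work on this event and take $\eta_0\le1/16$.

**(a) Suppression.** For the maximum margin this is Lemma A.5.

Let $\ell$ be non-increasing. For every $R>0$, problem (7) has a rank-one solution that no network of total cost at most $R$ beats. If $\theta>0$, this is Lemma A.5. If $\theta=0$, all margins of the solution minimize $\ell$. The maximum-margin solution, which has rank one, then has the same property.

Take a minimizer of (1) with $W\ne0$ and total cost $R$. We have $R>0$, since otherwise $F$ is constant and zero weights would do better. By facts 2 and 3, the rank-one solution can be realized with no larger penalty. So the minimizer's loss equals the optimum of (7).

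If $\theta>0$, Lemma A.5 gives the claim. If $\theta=0$, then $\ell'$ vanishes at all of the minimizer's margins. Multiplying $W_D$ and $c_D$ by $1-t$ then changes the loss by $o(t)$ and lowers the penalty by a positive multiple of $t$, a contradiction.

If $\ell$ is not non-increasing, it has a smallest minimizer $q_*>0$. The loss $\ell^\downarrow(q)=\ell(\min(q,q_*))$ is admissible, non-increasing and at most $\ell$. As shown above, the infimum of (1) for $\ell^\downarrow$ can be taken over constant and rank-one affine functions. Two hidden layers can clip such a function to $[-q_*,q_*]$ at no extra cost:
$$\operatorname{clip}(t)=q_*-\big[2q_*-[t+q_*]_+\big]_+ .$$
Clipping is odd, and $\ell(\operatorname{clip}q)\le\ell^\downarrow(q)$. So the infima for $\ell$ and $\ell^\downarrow$ agree, and every minimizer for $\ell$ is also a minimizer for $\ell^\downarrow$.

**(b) Reliance.** Implied constants in this part are absolute. Let
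$$\zeta(X)=\frac{w^\top(X-m_0\mathbf 1^\top)b}{\gamma\sqrt n}.$$
The network is $R$-Lipschitz in $X$, and by Lemma A.5 it is a function of $\zeta$. So $F=R\gamma\sqrt n\,\chi(\zeta)$ with $\chi$ 1-Lipschitz.

On the support of $\pi$, the network agrees with the affine solution, so $\chi(\zeta)=\zeta+c'$ there for a constant $c'$. For the logistic loss this follows from strict convexity. For the maximum margin, it holds because all margins are at least their $\pi$-average.

By Lemma A.3, $y_i\zeta(X_i)=w^\top Z_iT^\top w/\|T\|=1+O(\eta)$ for every $i$. Also $c'=O(\eta)$. Otherwise every margin of one class would exceed every margin of the other, and the classes could not have equal $\pi$-mass. Hence $\chi(\pm1)=\pm1+O(\eta)$. For small $\eta_0$, it follows that $F$ has sign $y$ whenever $|\zeta-y|\le1/2$.

Next, $b^\top\mathbf e=w^\top T\mathbf e/\|T\|=1+O(\eta)$. On a fresh patch of class $y$, therefore, $\mathbb E\zeta=y(w^\top v)(b^\top\mathbf e)=y+O(\eta)$. Changing the class of the centre shifts this mean by at most $2/\sqrt n=O(\eta)$. Since $|b|=1$, the variable $\zeta$ is sub-Gaussian, with variance proxy equal to $1/n$ times a constant depending on $P_\pm$. So $F$ outputs the class of the neighbours, except with probability $2e^{-n/C}$.

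**(c) Dynamics.** Fix $W$ in the cone. Minimize the logistic loss over affine heads, with margins $\gamma\sqrt n\langle A,WZ_i\rangle+y_ic$ and $\|A\|_F\le R$. The optimality conditions give a weight $\pi$ and $\theta>0$ as before. By (5), $WT\ne0$, and so $A=RWT/\|WT\|_F$.

Lemma A.3 gives $\|M-vv^\top\|\le\eta$. In the cone, the bracket in (6) is at most $\|WT\|_F^2$. By the subgradient inequality, no head of cost at most $R$ beats this affine head. So $V_R$ equals the value of the affine problem.

Strict convexity determines the margins, hence $\pi$, hence $A$ and $c$. The minimizer is thus unique, and $c$ is locally bounded as $W$ varies. By Danskin's theorem, $V_R$ is differentiable, with
$$-\nabla V_R(W)=\theta\gamma\sqrt n\,AT^\top=\frac{\theta\gamma\sqrt n\,R}{\|WT\|_F}\,WM .$$

Multiply $W$ by $e^{\int_0^t\lambda}$, which changes neither row spaces nor ratios of norms. Change time to $\Theta$, the integral of $\kappa$ times the scalar coefficient above. Equation (2) becomes
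$$W'=WM(\Theta),\qquad M\succeq0,\qquad\|M-vv^\top\|\le\eta .$$

Let $p=|Wv|$ and $u=\|W(I-vv^\top)\|_F/p$. Then $p'\ge p-\eta p(1+u)$ and $(up)'\le\eta p(1+u)$. In the cone, $\eta u<\sqrt\eta\le1/4$. Therefore
$$p'\ge\tfrac{11}{16}\,p,\qquad u'\le-u+\eta(1+u)^2\le-\tfrac12u+\eta .$$
So $u\le\max(u(0),2\eta)$, and the solution stays in the cone. Moreover $u\le2\eta+e^{-\Theta/2}/\alpha$.

The second exterior power of $W$ grows at a rate at most the sum of the two largest eigenvalues of $M$, which is at most $9/8$. Hence
$$\frac{\sigma_2}{\sigma_1}\le\frac{\sigma_1\sigma_2}{p^2}\le\frac{e^{9\Theta/8}}{\alpha^2e^{11\Theta/8}}=\frac{e^{-\Theta/4}}{\alpha^2}.$$
Since $1\le G\le e^{(1+\eta)\Theta}$, the two displayed bounds of the theorem follow.

Finally, any fixed combination $z$ of the rows of $W$ satisfies $z'=Mz$, so $|z|$ is non-decreasing. Its component orthogonal to $\operatorname{row}W(0)+\mathbb Rv$ starts at zero and has derivative of norm at most $\eta|z|$. That component is therefore at most $\eta\Theta|z(\Theta)|$. The bound $G\ge\alpha e^{11\Theta/16}$ gives $\Theta\le2\log(G/\alpha)$. □

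## C PROOF OF PROPOSITION 4

Let $\mathcal L$ and $\widehat{\mathcal L}$ be the population and empirical logistic risks under masking. The function $F^*(X)=2\mu^\top\Sigma^{-1}X\mathbf 1$ is the true log-odds on both masked and full patches. It is computed on the training set at total cost $2|\Sigma^{-1}\mu|\sqrt n$, hence with penalty at most $C\sqrt n/N$. So the trained network $F$ satisfies
$$\widehat{\mathcal L}(F)\le\widehat{\mathcal L}(F^*)+C\sqrt n/N .$$

Let $\bar F$ be $F$ clipped to $[-\log N,\log N]$. Clipping preserves signs, raises each loss by at most $1/N$, and bounds it by $1+\log N$.

A ReLU network with $d$ parameters and fixed depth has pseudodimension $O(d\log d)$ (Bartlett et al., 2019). Here $d=O(n)$ after merging $W$ into $B$. The standard uniform deviation bound for a bounded class of given pseudodimension, applied to each label, gives
$$\mathbb E\big[\mathcal L(\bar F)-\mathcal L(F^*)\big]\le\Delta:=C\log N\sqrt{n\log n/N}.$$

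This excess risk is the average of the nonnegative excess risks on masked and on full patches. So each has expectation at most $2\Delta$. Each is the mean Kullback–Leibler divergence between the true and predicted label distributions. By Pinsker's inequality, each expected excess classification error is at most $2\sqrt\Delta$.

On masked patches the prediction is a function of $Wx_1$, and the Bayes accuracy is $\operatorname{Acc}^*$. Hence $\mathbb E[\operatorname{Acc}^*-\operatorname{Acc}(W)]\le2\sqrt\Delta$. □
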